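\documentclass[11pt,oneside]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Permanent shocks, patience and flexible information acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
An agent tracks an AR(1) state and can run any experiment.
His loss grows like a power of his error.
His information cost is uniformly posterior-separable and translation-invariant, and meets mild continuity and growth conditions.
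Suppose the state is a random walk whose shock distribution has a component with a positive continuous density.
I show that, for all but countably many discount factors, the expected per-period cost under any optimal policy converges.
The limit does not depend on the prior and weakly falls with patience.
With Fisher or entropy costs, and for generic losses, action changes become independent draws from the shock distribution.
The unit root is essential.
For every autocorrelation in $(0,1)$, some costs in the class generate permanent cycles and others make patience harmful, even with Gaussian shocks and quadratic loss.

\vskip\baselineskip
\noindent{\itshape Keywords}: information acquisition, patience, persistence, posterior-separable costs, turnpike\par
\noindent{\itshape JEL classification}: C61, D83
\end{abstract}

\section{Introduction}

Firms keep track of their costs, and forecasters keep track of trends.
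They choose what to learn as well as how much, and the shocks they face are often far from Gaussian.
Does such learning settle down?
Does a more patient learner end up better off?

\citet{Davies-b} answers yes to both questions.
His agent buys Gaussian signals of a Gaussian AR(1) state, has quadratic loss, and pays a constant price per unit of precision.
These assumptions reduce the agent's problem to the choice of one variance.
I allow non-Gaussian shocks and priors, non-quadratic losses, and arbitrary experiments.
An experiment costs the expected rise in a convex, translation-invariant measure of certainty.
This class contains the Fisher cost, which extends linear precision costs to all experiments, and the entropy cost of \citet{Sims}.
Section~\ref{sec:model} lists my continuity and growth conditions.

At this level of generality, the answers depend on persistence:
\begin{enumerate}
\item
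Suppose the state is a random walk, and the shock distribution has a component with a positive continuous density.
Then every optimal policy approaches the minimum of one static problem, from every prior and at every discount factor (Theorem~\ref{thm:turnpike}).
The value of that problem determines long-run costs at all but countably many discount factors, and more patience never raises them (Theorem~\ref{thm:patience}).
\item
Suppose the state reverts to its mean, however slowly.
Then some costs in the class make the agent cycle forever, and others leave a more patient agent with less precise beliefs and higher costs.
This happens even with Gaussian shocks and quadratic loss (Theorem~\ref{thm:reversion}).
\end{enumerate}
So among autocorrelations in $(0,1]$, the unit root is the only one at which convergence and the benefit of patience hold for the whole class.

The first result is a turnpike theorem.
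General theorems of this kind need a discount factor near one \citep{Scheinkman}, because convex problems can have very irregular solutions otherwise \citep{Boldrin-Montrucchio}.
Mine needs neither patience nor smoothness.
It rests on a symmetry: the agent's next prediction error is the sum of his current error and a new shock, and he can treat either summand as the part he learns.
This lets him keep the shape of his belief, and occasionally exchange it for a better one.

The theorem has an observable consequence.
With Fisher or entropy costs, if the static problem has a unique solution, then action changes become independent draws from the shock distribution (Propositions~\ref{prop:beliefs} and~\ref{prop:costs}).
Uniqueness holds always for entropy costs and generically for Fisher costs.
Long-run action changes then reveal nothing about the agent's loss, his patience, or the price of information.
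Actions are often discrete in static inattention problems \citep{Jung-etal}, but here the limiting distribution of action changes has atoms only if the shocks do.

The closest papers, besides \citet{Davies-a,Davies-b}, are \citet{Miao-Xing} and \citet{Barilla}.
Both net tomorrow's discounted prior certainty against today's posterior certainty, and I borrow this device in Lemma~\ref{lem:virtual}.
\citeauthor{Miao-Xing} extend the discrete-choice analysis of \citet{Steiner-etal} under a curvature condition on that difference, which I do not impose.
\citeauthor{Barilla} characterizes long-run learning about a binary state.
With continuous states and entropy costs, \citet{Mackowiak-etal} and \citet{Afrouzi-Yang} solve Gaussian-quadratic models, and \citet{Kostina-Hassibi} bound the cost of tracking non-Gaussian shocks.
The experiment that keeps a belief's shape resembles the output theorem of \citet{Burke} for queues; \citet{Gorantla-Coleman} use related constructions in causal coding.
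I know of no earlier convergence theorem covering continuous states and general costs.

\section{Model}
\label{sec:model}

\paragraph{Environment}
At times $t=1,2,\ldots$, the state $\theta_t\in\R^d$ satisfies
\[ \theta_t=\rho\theta_{t-1}+\eta_t \]
with $\rho\in(0,1]$.
The shocks $\eta_t$ have distribution $\nu$ and are independent of each other and of $\theta_0$.
Fix $r\ge1$, and let $\Pcal$ be the set of distributions on $\R^d$ with finite $r$th moments.
Convergence in $\Pcal$ means weak convergence together with convergence of these moments.
The distributions of $\theta_0$ and $\eta_t$ belong to $\Pcal$.

I assume $\nu\ge\nu_0$ for some measure $\nu_0$ with a continuous, strictly positive density.
This allows skewness, fat tails and atoms.
For example, the state may stay put in most periods.

\paragraph{Information}
At time $t$, the agent observes a signal $s_t$ with values in a standard Borel space.
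He chooses its distribution given $\theta_t$ and the past signals $\Hcal_{t-1}\equiv(s_1,\ldots,s_{t-1})$.
He then takes an action $a_t\in\R^d$ based on $\Hcal_t$.

\paragraph{Predictions, posteriors and errors}
The prediction $p_t$ and the posterior $\pi_t$ are the distributions of $\theta_t$ given $\Hcal_{t-1}$ and $\Hcal_t$.
The \emph{error distribution} $q_t$ is the distribution of $\theta_t-a_t$ given $\Hcal_t$.
Write $Tq$ for the distribution of $\rho e+\eta$ when $e\sim q$ and $\eta\sim\nu$ are independent.
Then $p_{t+1}=T\pi_t$, and
\begin{equation}
\label{eq:bayes}
\E[\pi_1]=p_1,\qquad \E[\pi_{t+1}\mid\Hcal_t]=T\pi_t.
\end{equation}
Conversely, the agent can generate any process $(\pi_t,a_t)$ that satisfies \eqref{eq:bayes} for some filtration.
He takes $s_t=(\pi_t,a_t)$ and obtains its distribution given $\theta_t$ from Bayes' rule.
I call such a process a policy.

\paragraph{Costs}
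The loss $\ell(\theta_t-a_t)$ is continuous and non-negative, with
\[ |e|^r/K-K\le\ell(e)\le K(1+|e|^r). \]
Here and below, $K$ denotes a positive constant that may change between uses.
The loss need not be convex or symmetric.

Information costs are uniformly posterior-separable \citep{Caplin-etal}: there is a \emph{certainty function} $\Phi:\Pcal\to(-\infty,\infty]$ such that the expected overall cost at time $t$ is
\[ C_t\equiv\E[\ell(\theta_t-a_t)]+\E[\Phi(\pi_t)-\Phi(p_t)]. \]
I set $C_t=\infty$ if $\E[\Phi(\pi_t)]=\infty$.
Let $\Dcal\equiv\{q\in\Pcal:\Phi(q)<\infty\}$.
The prior $p_1$ may be any element of $\Dcal$.
I assume $\Phi$ is \emph{admissible}, meaning that
\begin{enumerate}
\item[(A1)] $\Phi$ is convex, translation-invariant, and lower semicontinuous on $\Pcal$;
\item[(A2)] each $q\in\Dcal$ is the limit in $\Pcal$ of compactly supported $q_n$ with $\Phi(q_n)\to\Phi(q)$;
\item[(A3)] for each $\alpha>0$, the function $\Phi(q)+\alpha\int|e|^r\,\der q$ is bounded below.
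\end{enumerate}
Jensen's inequality holds for such $\Phi$, so acquisition costs are non-negative.\footnote{Average $n$ independent draws of a random belief, use convexity, and let $n\to\infty$ using the law of large numbers and lower semicontinuity.}

There are two leading examples, each with a price $c>0$.
The \emph{entropy cost} has $\Phi(q)=c\int q\log q$.
The \emph{Fisher cost} \citep{Hebert-Woodford} has $\Phi=cJ$, where
\[ J(q)\equiv\int\frac{|\nabla q|^2}{q}=4\int|\nabla\sqrt q|^2. \]
Both are infinite if $q$ has no density, and $J(q)=\infty$ unless $\sqrt q$ lies in the Sobolev space $H^1$.
When $d=1$, the Fisher cost of a Gaussian signal with precision $x$ is $cx$ at every prior in $\Dcal$, as in \citet{Davies-b}.

\paragraph{Choices}
Given a discount factor $\delta\in(0,1)$, a policy is optimal if it minimizes $\sum_{t\ge1}\delta^{t-1}C_t$.

\section{Optimal policy}
\label{sec:policy}

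Suppose $\rho=1$, so that $Tq$ is the convolution $q*\nu$.
For $q\in\Dcal$, define the inherited certainty $A(q)\equiv\Phi(q*\nu)$ and the \emph{virtual cost}
\[ g_\delta(q)\equiv\int\ell\,\der q+\Phi(q)-\delta A(q). \]
Set $g_\delta=\infty$ at all other distributions.
Because $q*\nu$ is a mixture of translates of $q$, we have $A\le\Phi$.
So (A3) gives
\begin{equation}
\label{eq:coercive}
g_\delta(q)\ge\int\ell\,\der q+(1-\delta)\Phi(q)\ge\frac1K\int|e|^r\,\der q-K.
\end{equation}
Thus $m(\delta)\equiv\inf_q g_\delta(q)$ is finite.
I call a minimizer of $g_\delta$ a \emph{target}.

\begin{lemma}
\label{lem:virtual}
If $\rho=1$, then every policy satisfies
\[ \sum_{t\ge1}\delta^{t-1}C_t=\sum_{t\ge1}\delta^{t-1}\E[g_\delta(q_t)]-\Phi(p_1), \]
and both sides are finite for some policy.
\end{lemma}

All proofs are in Appendix~\ref{sec:proofs}.

The agent would like $q_t$ to be a target at all times.
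This is usually infeasible, because his prior need not be a mixture of translated targets.
He cannot forget what he knows, and $g_\delta$ need not be convex, so he might seem liable to stay in a poor position.
Two moves prevent this.

The first is to \emph{keep} his error distribution $q$.
His next prediction error $y=\theta_{t+1}-a_t$ has distribution $q*\nu$.
Let his signal $b$ be a fresh draw from the conditional distribution of the shock given $y$, and let $a_{t+1}=a_t+b$.
Then $(y-b,b)$ has the same distribution as the pair formed by the old error and the shock.
So $b\sim\nu$, and the new error has distribution $q$ whatever the value of $b$.

The second is to \emph{exchange} $q$ for another distribution $q^\circ$.
Suppose $\nu=(1-\epsilon)\nu'+\epsilon q^\circ$ for some distribution $\nu'$, as in the splitting technique of \citet{Nummelin}.
Convolution is commutative, so
\begin{equation}
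\label{eq:exchange}
q*\nu=(1-\epsilon)\,q*\nu'+\epsilon\,q^\circ*q.
\end{equation}
The first term is a mixture of translates of $q$, and the second is a mixture of translates of $q^\circ$.
So the agent can reach $q^\circ$ with probability $\epsilon$ and keep $q$ otherwise.
The probability $\epsilon$ does not depend on $q$.

An optimal policy need not use these moves, but it must do at least as well.
Define the normalized excess cost
\[ W_t\equiv(1-\delta)\E\Big[\sum_{k\ge0}\delta^k\big(g_\delta(q_{t+k})-m(\delta)\big)\Bigm|\Hcal_t\Big]. \]

\begin{lemma}
\label{lem:drift}
Suppose $\rho=1$ and $\nu\ge\epsilon q^\circ$, where $q^\circ\in\Dcal$ and $\epsilon\in[0,1)$.
Under every optimal policy,
\[ \E[W_{t+1}\mid\Hcal_t]\le(1-\epsilon)W_t+\epsilon\big(g_\delta(q^\circ)-m(\delta)\big). \]
\end{lemma}

Choosing $q^\circ$ with nearly minimal virtual cost gives the turnpike theorem.

\begin{theorem}
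\label{thm:turnpike}
Suppose $\rho=1$.
For every admissible $\Phi$, every prior $p_1\in\Dcal$, every $\delta\in(0,1)$ and every optimal policy,
\[ g_\delta(q_t)\to m(\delta) \]
almost surely and in mean.
If $\nu\ge\epsilon q^*$ for a target $q^*$ and some $\epsilon\in(0,1)$, then
\[ \E[g_\delta(q_t)]-m(\delta)\le(1-\epsilon)^{t-1}\,\frac{\E[W_1]}{1-\delta}. \]
\end{theorem}

The theorem does not assert that optimal policies exist.
Propositions~\ref{prop:beliefs} and~\ref{prop:costs} show that they do under a semicontinuity condition that Fisher and entropy costs satisfy.

\section{Steady-state analysis}

\subsection{How long-run costs depend on patience}

The function $m$ is concave because it is an infimum of affine functions of $\delta$.
So it has one-sided derivatives $m'_+\le m'_-$, which agree at all but countably many points.
Define
\[ C^*_\pm(\delta)\equiv m(\delta)+(1-\delta)\,m'_\pm(\delta), \]
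and write $C^*(\delta)$ when the two values agree.

\begin{theorem}
\label{thm:patience}
Suppose $\rho=1$ and $\Phi$ is admissible.
For every prior $p_1\in\Dcal$ and every optimal policy:
\begin{enumerate}
\item[(i)] if $m$ is differentiable at $\delta$, then $C_t\to C^*(\delta)$ and $\E[\Phi(p_t)]\to-m'(\delta)$;
\item[(ii)] for every $\delta$, all limit points of $(C_1+\cdots+C_n)/n$ lie in $[C^*_+(\delta),C^*_-(\delta)]$.
\end{enumerate}
Moreover, $C^*_-(\delta')\le C^*_+(\delta)$ whenever $\delta<\delta'$.
So a more patient agent has a weakly lower long-run average cost, even if the two agents start from different priors.
\end{theorem}

Geometrically, $C^*(\delta)$ is the height at one of the tangent to $m$ at $\delta$.
Concavity makes this height fall as $\delta$ rises.
It also makes $-m'$ rise, so a more patient agent makes weakly more certain predictions, as measured by $\Phi$.

\subsection{Beliefs and actions}

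Call the problem \emph{regular} if $g_\delta$ is lower semicontinuous under weak convergence for each $\delta\in(0,1)$.

\begin{proposition}
\label{prop:beliefs}
Suppose $\rho=1$ and the problem is regular, and fix $\delta$.
\begin{enumerate}
\item[(i)] Targets and optimal policies exist.
\item[(ii)] The target is generically unique: it is unique for the loss $\ell+f$ for all $f$ in a dense $G_\delta$ subset of $C_0(\R^d)$.\footnote{This is the space of continuous functions vanishing at infinity. Adding a constant makes $\ell+f$ non-negative without changing any choice.}
\item[(iii)] If the target $q^*$ is unique, then under every optimal policy $q_t\to q^*$ weakly almost surely, and
\[ C_t\to\int\ell\,\der q^*+\Phi(q^*)-\Phi(q^**\nu). \]
\item[(iv)] If the target is unique and $\int\exp(\alpha|e|)\,\der q^*<\infty$ for some $\alpha>0$, then under every optimal policy and for each $n$,
\[ (a_{t+1}-a_t,\ldots,a_{t+n}-a_{t+n-1})\to(\eta_1,\ldots,\eta_n) \]
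in distribution as $t\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proposition}
\label{prop:costs}
Suppose $\rho=1$.
The Fisher and entropy costs are admissible and make the problem regular, and each of their targets has a finite exponential moment.
The entropy cost has a unique target.
So does the Fisher cost if $d=1$, $\ell(e)=e^2$ and $\nu=\Ncal(0,\sigma^2)$.
That target is $\Ncal(0,V^*)$, where
\[ \frac1{(V^*)^2}-\frac{\delta}{(V^*+\sigma^2)^2}=\frac1c. \]
\end{proposition}

This is the steady state that \citet{Davies-a,Davies-b} finds at $\rho=1$.
So it remains the long-run outcome when the agent can run any experiment and starts from a non-Gaussian prior.

Part (iv) of Proposition~\ref{prop:beliefs} says that an observer of long-run action changes cannot tell the agent from someone who sees the state.
Costly information changes when he moves, relative to the state, but not the distribution of his moves.

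\subsection{Mean reversion}

If $\rho<1$, then yesterday's error is rescaled before the shock is added, and the agent cannot always keep his error distribution.
The next theorem shows that the conclusions fail along with the proof.

\begin{theorem}
\label{thm:reversion}
Fix any $\rho\in(0,1)$ and $\sigma^2>0$.
Let $d=1$, $\ell(e)=e^2$, $\nu=\Ncal(0,\sigma^2)$ and $\theta_0\sim\Ncal(0,\sigma^2/(1-\rho^2))$.
There are two bounded admissible certainty functions, continuous on $\Pcal$, for which optimal policies exist at every $\delta$ and behave as follows.
\begin{enumerate}
\item[(i)] Under the first, $C_t$ alternates between two distinct values forever, for every $\delta$ and every optimal policy.
\item[(ii)] Under the second, if $\delta\notin\{1/3,2/3\}$, then $C_t$ and the expected posterior variance are constant for $t\ge4$ under every optimal policy.
Both are strictly higher when $\delta\in(1/3,2/3)$ than when $\delta<1/3$.
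\end{enumerate}
\end{theorem}

Knowledge of the state at frequency $\xi$ today becomes knowledge at frequency $\xi/\rho$ tomorrow.
So mean reversion gives information a vintage, and the cost function can treat different vintages differently.
In part (i), successive vintages compete with each other.
In part (ii), a vintage helps, then hurts, then helps again.
The agent's choice therefore switches twice as patience rises, like the choice of technique in \citet{Samuelson}.

These certainty functions are built for the purpose.
They depend on $\rho$, and they make some informative experiments free.
I do not know whether the same failures occur with Fisher or entropy costs.
For the Fisher cost with smooth shocks and quadratic loss, any failure becomes small near the unit root.

\begin{proposition}
\label{prop:near}
Let $\Phi=cJ$, $\ell(e)=|e|^2$ and $J(\nu)<\infty$.
Fix $\delta$, and define $g_\delta$, $m$ and $C^*$ from the model with $\rho=1$.
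An optimal policy exists for each $\rho\in(0,1)$.
For any choice of these policies,
\[ \lim_{\rho\uparrow1}\limsup_{t\to\infty}\E[g_\delta(q_t)]=m(\delta). \]
If $m$ is differentiable at $\delta$, then also $\lim_{\rho\uparrow1}\limsup_{t\to\infty}|C_t-C^*(\delta)|=0$.
\end{proposition}

{
\raggedright
}

\appendix
\numberwithin{equation}{section}

\section{Proofs}
\label{sec:proofs}

When $\delta$ is fixed, I write $g$ and $m$ for $g_\delta$ and $m(\delta)$.
Hats denote Fourier transforms, $\Var(q)$ is the variance of $q$, and $x^+\equiv\max\{x,0\}$.

\subsection{Proof of Lemma~\ref{lem:virtual}}

If some $\E[\Phi(\pi_t)]$ or expected loss is infinite, then both sides are infinite by \eqref{eq:coercive}.
Otherwise, translation invariance gives $\Phi(\pi_t)=\Phi(q_t)$ and $\Phi(p_{t+1})=A(q_t)$.
So
\[ \sum_{t=1}^n\delta^{t-1}C_t=\sum_{t=1}^n\delta^{t-1}\E[g(q_t)]-\Phi(p_1)+\delta^n\E[A(q_n)]. \]
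Both $C_t$ and $g$ are bounded below.
It therefore suffices to show that the last term vanishes whenever either series is finite.

By (A3), $\E[A(q_n)]\ge-K(1+\E|\theta_{n+1}|^r)\ge-Kn^r$.
Using $A\le\Phi$ and \eqref{eq:coercive} gives
\[ \E[A(q_n)]\le\E[\Phi(q_n)]\le\min\Big\{\Phi(p_1)+\sum_{t=1}^nC_t,\ \frac{\E[g(q_n)]}{1-\delta}\Big\}. \]
If the series of costs is finite, then $\delta^n$ times the first bound vanishes by Kronecker's lemma.
If the series of virtual costs is finite, then $\delta^n$ times the second bound vanishes.

Finally, learning nothing and choosing $a_t=0$ gives $C_t\le Kt^r$, which has finite present value.
\qed

\subsection{Proof of Lemma~\ref{lem:drift}}

Write $\nu=(1-\epsilon)\nu'+\epsilon q^\circ$.
Fix an event $F$ determined by $\Hcal_t$.
Leave the optimal policy unchanged up to time $t$, and at all times outside $F$.
On $F$, replace its continuation with the following lottery.
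\begin{enumerate}
\item[(a)] With probability $1-\epsilon$, draw $b\sim\nu'$ independently of the original process.
For each $k\ge0$, let the posterior and action at time $t+1+k$ be the original $\pi_{t+k}$ and $a_{t+k}$, both translated by $b$.
\item[(b)] With probability $\epsilon$, draw the action at time $t+1$ from $\pi_t$.
Let later actions have independent increments with distribution $\nu$.
Let each posterior be $q^\circ$ translated by the current action.
\end{enumerate}
Given $\Hcal_t$, the new posterior at time $t+1$ has mean
\[ (1-\epsilon)\,\pi_t*\nu'+\epsilon\,q^\circ*\pi_t=\pi_t*\nu. \]
At later times, \eqref{eq:bayes} holds in branch (a) because the original policy satisfies it and translation commutes with convolution.
It holds in branch (b) by construction.
So the new process is a policy.

Branch (a) replays the error distributions $q_t,q_{t+1},\ldots$ one period late, and branch (b) has error distribution $q^\circ$ forever.
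So on $F$, the new policy's normalized excess cost from time $t+1$ has conditional mean $(1-\epsilon)W_t+\epsilon(g(q^\circ)-m)$.
Optimality and Lemma~\ref{lem:virtual} imply that each $W_t$ is integrable and that
\[ \E[\mathbf 1_FW_{t+1}]\le\E\big[\mathbf 1_F\big((1-\epsilon)W_t+\epsilon(g(q^\circ)-m)\big)\big]. \]
The event $F$ was arbitrary.
\qed

\subsection{Proof of Theorem~\ref{thm:turnpike}}

Fix $\alpha>0$ and take $q\in\Dcal$ with $g(q)<m+\alpha$.
Convolve the $n$th approximation in (A2) with the uniform distribution on the ball of radius $1/n$, and call the result $q^{(n)}$.
Convolution does not raise $\Phi$, so $\limsup\Phi(q^{(n)})\le\Phi(q)$.
Also, $q^{(n)}\to q$ and $q^{(n)}*\nu\to q*\nu$ in $\Pcal$.
Hence expected losses converge, and $\liminf A(q^{(n)})\ge A(q)$ by (A1).
Thus some $q^\circ=q^{(n)}$ has $g(q^\circ)<m+\alpha$.

This $q^\circ$ has a bounded density with compact support.
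So $\nu\ge\nu_0\ge\epsilon q^\circ$ for some $\epsilon\in(0,1)$.
Iterating Lemma~\ref{lem:drift} gives
\begin{equation}
\label{eq:rate}
\E[W_t]\le(1-\epsilon)^{t-1}\E[W_1]+g(q^\circ)-m.
\end{equation}
Since $\alpha$ was arbitrary, $\E[W_t]\to0$.
Lemma~\ref{lem:drift} with $\epsilon=0$ shows that $(W_t)$ is a non-negative supermartingale.
So it converges almost surely, and its limit is zero by Fatou's lemma.
The first claim follows from
\[ 0\le g(q_t)-m\le W_t/(1-\delta). \]
The second follows from the same bound and \eqref{eq:rate} with $q^\circ=q^*$.
\qed

\subsection{Proof of Theorem~\ref{thm:patience}}

For every $q\in\Dcal$ and $\delta'\in(0,1)$,
\begin{equation}
\label{eq:envelope}
m(\delta')\le g_{\delta'}(q)=g_\delta(q)-(\delta'-\delta)A(q).
\end{equation}
Put $q=q_t$, take expectations, and let $t\to\infty$ using Theorem~\ref{thm:turnpike}.
Then let $\delta'\to\delta$ from each side.
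This gives
\[ -m'_-(\delta)\le\liminf_t\E[A(q_t)]\le\limsup_t\E[A(q_t)]\le-m'_+(\delta). \]
For $t\ge2$ we have $\Phi(p_t)=A(q_{t-1})$ and
\[ C_t=\E[g_\delta(q_t)]+\delta\E[A(q_t)]-\E[A(q_{t-1})]. \]
Taking limits proves (i), and averaging proves (ii).

If $\delta<\delta'$, then concavity gives $m(\delta')\le m(\delta)+(\delta'-\delta)m'_+(\delta)$ and $m'_-(\delta')\le m'_+(\delta)$.
Adding $1-\delta'$ times the second inequality to the first gives $C^*_-(\delta')\le C^*_+(\delta)$.
\qed

\subsection{Proof of Proposition~\ref{prop:beliefs}}

(i) By \eqref{eq:coercive} and regularity, the sublevel sets of $g$ are weakly compact.
So targets exist.

Take a minimizing sequence of policies, and give beliefs the weak topology.
For each $t$, the distributions of $\pi_t$ are tight because $\E[\pi_t]$ is the fixed distribution of $\theta_t$.
Those of $a_t$ are tight because \eqref{eq:coercive} bounds $\E|\theta_t-a_t|^r$.
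So a subsequence of the processes converges in distribution.

Relative to the process's own filtration, \eqref{eq:bayes} says that $\E[\pi_1]=p_1$ and
\[ \E\Big[F\cdot\Big(\int f\,\der\pi_{t+1}-\int f\,\der T\pi_t\Big)\Big]=0 \]
for all bounded continuous $f$ and all bounded continuous functions $F$ of $(\pi_s,a_s)_{s\le t}$.
These conditions pass to the limit, which is therefore a policy.
The map $(\pi_t,a_t)\mapsto q_t$ is continuous, and $g$ is lower semicontinuous and bounded below.
So the limit is optimal by Lemma~\ref{lem:virtual} and Fatou's lemma.

\medskip\noindent
(ii) The function $f\mapsto\min_q\{g(q)+\int f\,\der q\}$ is concave and Lipschitz on $C_0(\R^d)$.
Mazur's theorem says that a continuous concave function on a separable Banach space is Gateaux differentiable on a dense $G_\delta$ set \citep[Theorem 1.20]{Phelps}.
Every target for $\ell+f$ is a supergradient at $f$.
So the target is unique on that set.

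\medskip\noindent
(iii) By compactness and lower semicontinuity, any sequence along which $g\to m$ converges weakly to $q^*$.
Theorem~\ref{thm:turnpike} then gives $q_t\to q^*$ almost surely.

Let $\delta_n\to\delta$ strictly from one side, and let $q^{(n)}$ be a target at $\delta_n$.
By \eqref{eq:envelope}, $-A(q^{(n)})$ is a supergradient of $m$ at $\delta_n$.
So it converges to the corresponding one-sided derivative at $\delta$.
Hence
\[ g_\delta(q^{(n)})=m(\delta_n)+(\delta_n-\delta)A(q^{(n)})\to m(\delta), \]
and so $q^{(n)}\to q^*$.
Now $g_{\delta'}=g_\delta-(\delta'-\delta)A$ is lower semicontinuous for $\delta'$ on both sides of $\delta$.
This forces $A(q^{(n)})\to A(q^*)$.
Thus $m'(\delta)=-A(q^*)$, and Theorem~\ref{thm:patience}(i) gives the limit of $C_t$.

\medskip\noindent
(iv) Let $b_t\equiv a_t-a_{t-1}$.
Taking Fourier transforms in \eqref{eq:bayes} gives
\[ \E[\exp(i\xi\cdot b_t)\,\hat q_t(\xi)\mid\Hcal_{t-1}]=\hat q_{t-1}(\xi)\hat\nu(\xi). \]
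By (iii), $\hat q_t(\xi)\to\hat q^*(\xi)$ in mean.
So whenever $\hat q^*(\xi)\ne0$,
\[ \Delta_t(\xi)\equiv\E\big|\E[\exp(i\xi\cdot b_t)\mid\Hcal_{t-1}]-\hat\nu(\xi)\big|\to0. \]
The exponential moment makes $\hat q^*$ real-analytic, so it is nonzero almost everywhere.
Conditioning successively gives
\[ \Big|\E\Big[\exp\Big(i\sum_{j=1}^n\xi_j\cdot b_{t+j}\Big)\Big]-\prod_{j=1}^n\hat\nu(\xi_j)\Big|\le\sum_{j=1}^n\Delta_{t+j}(\xi_j), \]
which vanishes for almost every $(\xi_1,\ldots,\xi_n)$.
By Fourier inversion and dominated convergence, the expectations of smooth compactly supported functions converge.
The limit is a probability distribution, so convergence in distribution follows.
\qed

\subsection{Proof of Proposition~\ref{prop:costs}}

\paragraph{Admissibility}
Both certainty functions are convex and translation-invariant.
Fisher information is non-negative and weakly lower semicontinuous.
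Multiplying $\sqrt q$ by smooth cutoffs and normalizing gives (A2).

For entropy, let $\gamma$ have density proportional to $\exp(-|e|^{1/2})$.
Then
\begin{equation}
\label{eq:entropy}
\int q\log q=\mathrm{KL}(q\,\|\,\gamma)-\int|e|^{1/2}\,\der q+\text{constant}.
\end{equation}
Relative entropy is non-negative and weakly lower semicontinuous, so (A1) and (A3) follow.
Conditioning $q$ on large balls gives (A2).

\paragraph{Regularity}
Let $q_n\to q$ weakly with $g(q_n)$ bounded.
By \eqref{eq:coercive}, the $r$th moments and $\Phi(q_n)$ are bounded.
Write
\begin{equation}
\label{eq:decompose}
g(q)=\int\ell\,\der q+(1-\delta)\Phi(q)+\delta\big(\Phi(q)-A(q)\big).
\end{equation}
The first two terms are lower semicontinuous along the sequence; for entropy, use \eqref{eq:entropy} and the moment bound.
In particular, $q\in\Dcal$.
For entropy, $\Phi-A$ is $c$ times the mutual information between $\eta$ and $\eta+e$, where $e\sim q$ is independent of $\eta$.
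Mutual information is weakly lower semicontinuous, so this case is complete.

For the Fisher cost, $u_n\equiv\sqrt{q_n}$ is bounded in $H^1$.
By Rellich's theorem and tightness, $u_n\to u\equiv\sqrt q$ in $L^2$, and $\nabla u_n\to\nabla u$ weakly in $L^2$.
For $y\in\R^d$, regard $U_n(y)\equiv u_n(y-\cdot)$ and each component of $G_n(y)\equiv\nabla u_n(y-\cdot)$ as elements of $L^2(\nu)$.
Let $\Pi_n(y)$ be the orthogonal projection onto the span of $U_n(y)$.
Define $U$, $G$ and $\Pi$ from $u$ in the same way.
The density of $q_n*\nu$ is $\|U_n\|^2$ and its gradient is $2\langle U_n,G_n\rangle$.
Therefore
\[ J(q_n)-J(q_n*\nu)=4\int\|(I-\Pi_n(y))G_n(y)\|^2\,\der y. \]
Every subsequence has a further subsequence along which $\Pi_n(y)\to\Pi(y)$ for almost every $y$ in $Y\equiv\{U\ne0\}$.
Along it, $(I-\Pi_n)G_n\to(I-\Pi)G$ weakly in $L^2(Y\times\R^d,\der y\otimes\nu)$.
Outside $Y$ we have $G=0$ almost everywhere, because $\nabla u=0$ almost everywhere on $\{u=0\}$.
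Weak lower semicontinuity of the norm completes the argument.

\paragraph{Exponential moments}
Let $q$ be a target and $\tau(R)\equiv q\{|e|\ge R\}$.
Take $R$ large.
Suppose $q=(1-w)q'+wq''$ with $q',q''\in\Dcal$ and $q''$ supported on $\{|e|\ge R\}$.
Let $I\equiv(1-w)\Phi(q')+w\Phi(q'')-\Phi(q)$.
Convexity of $A$ gives $(1-w)g(q')+wg(q'')\le m+I$.
Since $g(q')\ge m$, inequality \eqref{eq:coercive} implies
\[ w\,(R/K-K)\le I. \]

For entropy, split $q$ at radius $R$.
Then $w=\tau(R)$ and $I\le cw(1-\log w)$, so $\tau(R)\le K\exp(-R/K)$.

For the Fisher cost, choose $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, with $\chi_2=0$ inside radius $R$ and $\chi_2=1$ outside radius $R+1$, and with gradients bounded uniformly in $R$.
Split $q$ into $\chi_1^2q$ and $\chi_2^2q$.
Then $w\ge\tau(R+1)$, and expanding the squares gives
\[ I=4c\int\big(|\nabla\chi_1|^2+|\nabla\chi_2|^2\big)\,\der q\le K\tau(R). \]
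So $\tau(R+1)\le\tau(R)/2$ for all large $R$.
In both cases $\tau$ decays exponentially.

\paragraph{Uniqueness}
For entropy, $\Phi$ is strictly convex on $\Dcal$.
Also, $\Phi-A$ is convex because mutual information is convex in the channel.
So $g$ is strictly convex by \eqref{eq:decompose}.

In the Gaussian-quadratic Fisher case, let $V\equiv1/J(q)$.
The Cram\'er--Rao inequality says $\int e^2\,\der q\ge V$, with equality only for $q=\Ncal(0,V)$.
The inequality of \citet{Stam} says $1/J(q*\nu)\ge V+\sigma^2$, with equality for Gaussian $q$.
So
\[ g(q)\ge V+\frac cV-\frac{\delta c}{V+\sigma^2}, \]
with equality exactly when $q=\Ncal(0,V)$.
The right-hand side is strictly convex in $V$ and diverges at zero and infinity.
Its first-order condition is the stated equation.
\qed

\subsection{Proof of Theorem~\ref{thm:reversion}}

Here $r=2$.
Let $\bar P\equiv\sigma^2/(1-\rho^2)$, so that $p_1=\Ncal(0,\bar P)=Tp_1$.
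Given $\xi>0$, define $\xi_k\equiv\xi/\rho^k$ and
\[ Z_k(q)\equiv\frac{|\hat q(\xi_k)|}{\hat\nu(\xi_1)\cdots\hat\nu(\xi_k)}\qquad(k=0,1,2,3), \]
where the empty product is one.
Each $Z_k$ is bounded, continuous, convex and translation-invariant.
Since $\widehat{Tq}(\xi_k)=\hat q(\rho\xi_k)\hat\nu(\xi_k)$,
\begin{equation}
\label{eq:vintage}
Z_0(Tq)\le\hat\nu(\xi),\qquad Z_k(Tq)=Z_{k-1}(q)\quad(k\ge1).
\end{equation}

\paragraph{Step 1: a family of experiments}
I claim there are $\kappa>0$ and $\xi$, with $\hat\nu(\xi)\le\kappa$, that have the following property.
Suppose $p=Tq$ with $\Var(q)\le\bar P$, and let $u\in[0,\kappa]$ and $z\in[\kappa,2\kappa]$.
Then $p$ is the average of two beliefs $\pi^\pm$ with
\[ \Var(\pi^\pm)=\Var(p)-u^2,\qquad Z_0(\pi^\pm)=z,\qquad Z_k(\pi^\pm)=Z_k(p)\quad(k\ge1). \]

Translate $q$ to have mean zero.
By Chebyshev's inequality, the density of $p$ on $[-1,1]$ is at least some $\beta>0$ that depends only on $\rho$ and $\sigma$.
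Consider the eleven functions $1$, $e$, $e^2$, $\cos(\xi_ke)$ and $\sin(\xi_ke)$ on $[-1,1]$.
Because $\rho<1$, the gaps between the $\xi_k$ diverge as $\xi\to\infty$, and the Gram matrix of these functions tends to an invertible matrix.
So there is $\kappa>0$ such that, for all large $\xi$, any eleven numbers in $[-2\kappa,2\kappa]$ are their inner products with some $f$ on $[-1,1]$ satisfying $|f|\le\beta$.
Fix such a $\xi$ with $\hat\nu(\xi)\le\kappa$.

Choose $f$ with $\int f=\int e^2f=0$, with $\int ef=u$, and with $\hat f(\xi_k)=0$ for $k\ge1$.
Let $\hat f(\xi_0)$ be orthogonal to $\hat p(\xi_0)$ in the complex plane and have modulus $(z^2-|\hat p(\xi_0)|^2)^{1/2}$.
Then $\pi^\pm\equiv p\pm f$ proves the claim.

\paragraph{Step 2: the certainty functions}
Let $X_k\equiv(Z_k-\kappa)^+$.
By \eqref{eq:vintage}, $X_0(Tq)=0$ and $X_k(Tq)=X_{k-1}(q)$ for $k\ge1$.
In particular, every $X_k(p_1)$ is zero.
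For the two parts of the theorem, define
\begin{align*}
\text{(i)}\quad S&\equiv(X_0-\kappa)^++(X_0+X_1-\kappa)^++X_1, & \Lambda&\equiv-X_1;\\
\text{(ii)}\quad S&\equiv(X_0-\kappa)^++X_1+X_2+X_3, & \Lambda&\equiv-\tfrac29X_1+X_2-X_3.
\end{align*}
Let $V\equiv\bar P-\kappa^2/2$ and $s\equiv\sigma^2-(1-\rho^2)V=(1-\rho^2)\kappa^2/2$.
Choose $N>3$ with $(1-\rho^2)N>1$ and $Ns\ge2\max\{\sup|\Lambda|,3\kappa\}$.
Set
\[ D(q)\equiv N(V-\Var(q))+\Lambda(q),\qquad\Phi\equiv S+D^+=\max\{S,S+D\}. \]
In both cases $S$ and $S+\Lambda$ are convex, and $\Var$ is concave.
So $\Phi$ is convex.
It is also bounded, translation-invariant and continuous on $\Pcal$, and hence admissible.

\paragraph{Step 3: a lower bound and policies that attain it}
We have $D(p_1)<0$ and
\[ D(Tq)=\rho^2D(q)-Ns+\Lambda(Tq)-\rho^2\Lambda(q)\le\rho^2D(q). \]
Therefore every policy satisfies
\[ \sum_t\delta^{t-1}\E[D^+(q_t)-D^+(p_t)]\ge(1-\rho^2)\sum_t\delta^{t-1}\E[D^+(q_t)]. \]
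The conditional expected loss is at least $\Var(q_t)=V+(\Lambda(q_t)-D(q_t))/N$.
Also, $(1-\rho^2)D^+\ge D/N$, with equality only when $D=0$.
Hence
\begin{equation}
\label{eq:bound}
\sum_t\delta^{t-1}C_t\ge\sum_t\delta^{t-1}\E\Big[V+\frac{\Lambda(q_t)}N+S(q_t)-S(p_t)\Big].
\end{equation}
Equality holds exactly when each $a_t$ is the posterior mean and each $D(q_t)=0$ almost surely.
In that case $C_t$ equals the $t$th expectation on the right, and $\Var(q_t)=V+\Lambda(q_t)/N$.

Now take any sequence $x_t\in[0,\kappa]$, with $x_t=0$ for $t\le0$.
Some policy attains equality in \eqref{eq:bound} and has $X_k(q_t)=x_{t-k}$ for all $k$ and $t$.
To see this, let $\Lambda_t$ be the value of $\Lambda$ at these coordinates, and let $V_t\equiv V+\Lambda_t/N$.
Then $|\Lambda_t|/N\le s/2$, so $V_t\le\bar P$.
Apply Step 1 at time $t$ with $z=\kappa+x_t$ and $u^2=\Var(p_t)-V_t$.
This is allowed because $u^2=\kappa^2/2$ at $t=1$, and at later times
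\[ u^2=s+(\rho^2\Lambda_{t-1}-\Lambda_t)/N\in[0,2s]\subset[0,\kappa^2]. \]

\paragraph{Step 4: part (i)}
For an arbitrary policy, let $x_t\equiv\E[X_0(q_t)]$, with $x_0=0$.
Let $y_t\equiv\E[X_1(q_t)]-x_{t-1}$, which is non-negative by Jensen's inequality.
Let $R_t\equiv X_0(q_t)+X_1(q_t)-\kappa$.
The right-hand side of \eqref{eq:bound} equals
\[ \sum_t\delta^{t-1}\Big(V-\frac{x_{t-1}+y_t}{N}+y_t+\E[R_t^+]+(1-\delta)\E[(X_0(q_t)-\kappa)^+]\Big). \]
Set $\lambda\equiv\delta/((1+\delta)N)\in(0,1)$.
Since $\E[R_t]=x_t+x_{t-1}+y_t-\kappa$, this sum equals
\[ \frac{V-\lambda\kappa}{1-\delta}+\sum_t\delta^{t-1}\Big(\Big(1-\frac1N+\lambda\Big)y_t+\E[R_t^+-\lambda R_t]+(1-\delta)\E[(X_0(q_t)-\kappa)^+]\Big). \]
Every term in the last sum is non-negative.
All of them vanish under the policy from Step 3 with $(x_1,x_2,\ldots)=(\kappa,0,\kappa,0,\ldots)$.
So that policy is optimal.

Every optimal policy must then attain equality in \eqref{eq:bound} and have $y_t=0$ and $R_t=0$ almost surely.
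Thus $x_t+x_{t-1}=\kappa$ and $C_t=V-x_{t-1}/N$.
Since $x_0=0$, the cost alternates between $V$ and $V-\kappa/N$.

\paragraph{Step 5: part (ii)}
Define $x_t$ as in Step 4, and let $y_{k,t}\equiv\E[X_k(q_t)-X_k(p_t)]\ge0$ for $k=1,2,3$.
Treating terms dated before time 1 as zero,
\[ \E[X_k(q_t)]=x_{t-k}+\sum_{j=1}^ky_{j,t-k+j}. \]
So the right-hand side of \eqref{eq:bound} equals
\[ \frac V{1-\delta}+\sum_t\delta^{t-1}\Big(\E\Big[\frac{Q(\delta)}NX_0(q_t)+(X_0(q_t)-\kappa)^+\Big]+\sum_{j=1}^3c_jy_{j,t}\Big), \]
where each $c_j\ge1-3/N>0$ and
\[ Q(\delta)\equiv-\tfrac29\delta+\delta^2-\delta^3=-\delta(\delta-\tfrac13)(\delta-\tfrac23). \]
On $[0,\infty)$, the function $x\mapsto Q(\delta)x/N+(x-\kappa)^+$ is minimized at $x^*=\kappa$ if $Q(\delta)<0$, and at $x^*=0$ otherwise.
So the policy from Step 3 with $x_t=x^*$ for all $t\ge1$ is optimal.

If $Q(\delta)\ne0$, then the minimizer is unique.
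Every optimal policy then attains equality in \eqref{eq:bound} and has $X_0(q_t)=x^*$ and $y_{j,t}=0$.
For $t\ge4$ it follows that
\[ C_t=\E[\Var(q_t)]=V-\frac{2x^*}{9N}. \]
This equals $V-2\kappa/(9N)$ when $\delta<1/3$ or $\delta>2/3$, and equals $V$ when $\delta\in(1/3,2/3)$.
\qed

\subsection{Proof of Proposition~\ref{prop:near}}

By convexity, $0\le A(q)\le cJ(\nu)$ for every distribution $q$.
Moreover, $A$ is weakly continuous.
Indeed, if $q_n\to q$ weakly, then $q_n*f\to q*f$ in $L^1$ for each $f\in L^1$.
Apply this to $\nu$, $\nabla\nu$ and $|\nabla\nu|^2/\nu$, and note that $q*\nu>0$ almost everywhere.
The Cauchy--Schwarz inequality gives
\[ \frac{|\nabla(q_n*\nu)|^2}{q_n*\nu}\le q_n*\frac{|\nabla\nu|^2}\nu, \]
so the generalized dominated convergence theorem gives $A(q_n)\to A(q)$.

Let $Lq$ be the distribution of $\rho e$ when $e\sim q$, and define
\[ g^\rho(q)\equiv\int|e|^2\,\der q+cJ(q)-\delta A(Lq). \]
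Since $A$ is bounded, the telescoping identity in Lemma~\ref{lem:virtual} holds with $g^\rho$ in place of $g$.
Since $g^\rho$ is weakly lower semicontinuous, the proof of Proposition~\ref{prop:beliefs}(i) gives an optimal policy.

Let $G\equiv1+g$.
By \eqref{eq:coercive}, $G(q)\ge1+\int|e|^2\,\der q+(1-\delta)cJ(q)$.
The map $L^k$ multiplies second moments by $\rho^{2k}$ and Fisher information by $\rho^{-2k}$.
Also, $A$ is bounded, and is uniformly continuous on each weakly compact set $\{\int|e|^2\,\der q\le M\}$.
Hence
\[ \sup_{q\in\Dcal}\frac{|g^\rho(L^kq)-g(q)|}{G(q)} \]
is at most $K\rho^{-2k}$, and vanishes as $\rho\uparrow1$ for each fixed $k$.
By dominated convergence, there is $\omega=\omega(\rho)\to0$ such that, for $\rho$ near one, all $q\in\Dcal$ and $j\in\{0,1\}$,
\begin{equation}
\label{eq:omega}
|g^\rho(q)-g(q)|\le\omega G(q),\qquad(1-\delta)\sum_{k\ge0}\delta^k\big(1+g^\rho(L^{k+j}q)\big)\le(1+\omega)G(q).
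\end{equation}

Fix $q^\circ$ and $\epsilon$ as in the proof of Theorem~\ref{thm:turnpike}.
Under an optimal policy, let $\gamma_t\equiv\E[G(q_t)]$ and $w_t\equiv(1-\delta)\sum_{k\ge0}\delta^k\gamma_{t+k}$, which is finite when $\omega<1$.
Since $Tq=Lq*\nu$, identity \eqref{eq:exchange} lets the agent deviate at time $t+1$ to error distribution $Lq_t$ with probability $1-\epsilon$, and to $q^\circ$ otherwise.
In each later period he can move from $q$ to $Lq$.
So optimality and \eqref{eq:omega} give
\[ w_{t+1}\le\beta\big((1-\epsilon)\gamma_t+\epsilon G(q^\circ)\big),\qquad\beta\equiv\frac{1+\omega}{1-\omega}. \]
For $\rho$ near one, $\lambda\equiv\beta(1-\epsilon)<1$.
Let $\bar w\equiv\beta\epsilon G(q^\circ)/(1-\lambda)$.
Substituting $(1-\delta)\gamma_t=w_t-\delta w_{t+1}$ yields
\[ w_{t+1}-\bar w\le\frac{\lambda}{1-\delta+\delta\lambda}\,(w_t-\bar w). \]
The factor is less than one, so $\limsup_tw_t\le\bar w$.
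As $\rho\uparrow1$, $\bar w\to G(q^\circ)$, which can be made arbitrarily close to $1+m$.
The first claim follows because $0\le(1-\delta)(\gamma_t-1-m)\le w_t-1-m$.

Finally,
\[ C_t=\E[g(q_t)]+\delta\E[A(q_t)]-\E[A(Lq_{t-1})], \]
and $|A(Lq)-A(q)|\le\omega G(q)/\delta$ by \eqref{eq:omega}.
If $m$ is differentiable at $\delta$, then \eqref{eq:envelope} and the first claim give $\lim_{\rho\uparrow1}\limsup_t|\E[A(q_t)]+m'(\delta)|=0$.
This proves the second claim.
\qed

\end{document}
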